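\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Recovery from hard-threshold graph Laplacians]{Identifiability and consistent recovery of submanifolds from hard-threshold graph Laplace operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Join two points of a closed connected submanifold of $\RR^D$ whenever their Euclidean distance is at most $r$. We ask whether this unweighted graph determines the submanifold, when its dimension is at least two and $r$ is any fixed radius below the reach. We prove that, up to rigid motions, it determines a generic smooth submanifold of any codimension among smooth submanifolds of $\RR^D$, and every real-analytic hypersurface among real-analytic hypersurfaces. In these cases the graph Laplace operator with a hard threshold, or with an unknown profile supported on $[0,1]$, identifies the embedding and the sampling density. On compact classes, the submanifold, the sampling measure and all sample positions are consistently recovered from the $n\times n$ Laplacian matrix alone. The ambient dimension is essential: if it may be increased, every larger Riemannian metric is induced by an embedding with the same graph.
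\end{abstract}

\maketitle

\section{Introduction}

\subsection{Joint recovery with a hard threshold}

This paper asks how much of a submanifold of Euclidean space survives when each distance is replaced by one bit, which records whether it is at most $r$. These bits form the neighborhood graph of manifold learning. They are the only geometric input to a graph Laplace operator with a hard threshold.

\citet{Pal} proved that the extrinsic graph Laplace operator at one bandwidth determines the embedding and the sampling density. The kernel in that work is positive and strictly decreasing, so each weight can be converted back into a distance. Its estimators also evaluate the empirical operator away from the sample. The paper points out both restrictions, and warns that a hard threshold may conceal the metric.

We remove both restrictions for generic smooth submanifolds and for analytic hypersurfaces. The radius stays fixed, and no distance other than $r$ can be read directly from the data. Nevertheless the whole embedding is determined, including its behavior in the normal directions. We also show that the warning is justified in a strong sense as soon as the ambient dimension is allowed to grow.

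\subsection{Related work}

\citet{BQ} proved that a self-map of $\RR^D$, $D\ge2$, preserving one distance is an isometry. This fails for maps into a space of much larger dimension \citep{Dekster}. \citet{MS} formulated an analogue for geodesic distance on a Riemannian manifold and proved cases of it. Our problem concerns ambient distance restricted to a submanifold. The rigid configurations of unit $D$-simplices used in the classical proof are in general absent there.

The closest statistical result is due to \citet{HJM24}, who recover ambient distances on an unknown submanifold from a random geometric graph. Their connection probability is a known bi-Lipschitz function of distance, which excludes a threshold. The geodesic version in \citet{HJM25} assumes this near distance zero. For threshold graphs, \citet{DDHM} recover positions to an accuracy finer than $r$ under uniform sampling from a known cube or sphere. Methods based on graph distances \citep{ACPV,DGM} apply to unknown spaces, but measure length in multiples of $r$. \citet{KvL} prove uniqueness of ordinal embedding on full-dimensional domains, using all comparisons between distances. We know of no earlier result that identifies an unknown curved submanifold from one fixed ambient threshold.

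\subsection{Our method}

Suppose that $F\colon M\to N$ preserves the graph. Then the functions
\[
A(x,y)=|x-y|^2-r^2,\qquad A'(x,y)=|F(x)-F(y)|^2-r^2
\]
vanish on the same hypersurface of $M\times M$. We prove $A=A'$ in four stages. Averaging over spheres shows that $F$ is smooth. We then pass to the Zariski closures of small pieces of the graph of $F$. Their dimensions may far exceed $\dim M$, but we show that $A$ and $A'$ still share a zero set of codimension one on their product. Next we prove that the relevant zero sets are irreducible, so that locally $A'(x,y)=u(x)v(y)A(x,y)$. Finally, connectedness and the values on the diagonal remove the factors.

Several ideas come from other subjects. The second stage is inspired by the use of Segre varieties in CR geometry \citep{Webster}. Proving irreducibility by counting incidences over finite fields follows \citet{PS}. We replace their hyperplanes by unit spheres and use the distance estimate of \citet{IR}. For surfaces in $\RR^3$ we instead apply the Hodge index theorem to nodal curves on a cover, in the manner of \citet{Nori}.

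\subsection{Main theorems}

Fix $r>0$. A submanifold of $\RR^D$ is \emph{admissible} if it is $C^\infty$, compact, connected, without boundary, of dimension $d\ge2$, and of reach greater than $r$. It is \emph{nondegenerate} if no nonempty open subset of it lies in a hyperplane, in a round sphere, or in an algebraic subset of $\CC^D$ of dimension at most $(D+1)/2$. Generic submanifolds are nondegenerate in every codimension (Proposition~\ref{prop:generic}). The algebraic condition is automatic when $D-d\le d-2$. A submanifold is \emph{analytic of low codimension} if it is real analytic and $D-d\le\max\{1,d-2\}$. This includes all analytic hypersurfaces.

\begin{theorem}[\textbf{One ambient threshold determines the submanifold}]\label{thm:main}
Let $M,N\subset\RR^D$ be admissible. Assume that
\begin{enumerate}
\item[(a)] $M$ is nondegenerate, or
\item[(b)] $M$ and $N$ are analytic of low codimension.
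\end{enumerate}
Then every bijection $F\colon M\to N$ satisfying
\begin{equation}\label{eq:iso}
|x-y|\le r\iff|F(x)-F(y)|\le r\qquad(x,y\in M)
\end{equation}
is the restriction of a rigid motion of $\RR^D$.
\end{theorem}

Rigid motions include reflections. No regularity of $F$ is assumed, and in case (a) nothing beyond admissibility is assumed about $N$. Below, $d_H$ is the Hausdorff distance and $W_1$ is the Wasserstein distance.

\begin{theorem}[\textbf{Consistent recovery from the Laplacian matrix alone}]\label{thm:recovery}
Let $\Theta$ be a compact class as in Definition~\ref{def:estimator}, and let $(M,\mu)\in\Theta$. Assume that $M$ is nondegenerate, or that all submanifolds in $\Theta$ are analytic of low codimension. Let $X_1,X_2,\ldots$ be independent with law $\mu$. Let $(\widehat M_n,\widehat\mu_n,Y_{n,1},\ldots,Y_{n,n})$ be any minimum-distance estimator computed from the $n\times n$ Laplacian matrix. Then, almost surely, there are rigid motions $R_n$ such that
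\[
\max_{i\le n}|Y_{n,i}-R_nX_i|+d_H(\widehat M_n,R_nM)+W_1\bigl(\widehat\mu_n,(R_n)_\#\mu\bigr)\longrightarrow0 .
\]
\end{theorem}

Section~\ref{sec:prelim} introduces the operators and estimators and states the geometric facts we need. Section~\ref{sec:algebra} states the algebraic results behind Theorem~\ref{thm:main}. Section~\ref{sec:population} treats the population operator and the role of the ambient dimension, and Section~\ref{sec:empirical} treats limits of finite samples. Their proofs are in Appendices~\ref{app:prelim}--\ref{app:empirical}, respectively. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:population} and Theorem~\ref{thm:recovery} in Appendix~\ref{app:empirical}.

We obtain no rate of convergence and no efficient algorithm. We also do not know whether the dimension $(D+1)/2$ in the definition of nondegeneracy can be lowered.

\section{Preliminaries}\label{sec:prelim}

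The reach of $M\subset\RR^D$ is the largest $\tau$ such that each point at distance less than $\tau$ from $M$ has a unique nearest point in $M$. The bandwidth is $t=r^2$. A \emph{sampling measure} on $M$ is a probability measure with an almost everywhere positive density with respect to volume. A \emph{profile} is a Borel function $k\colon[0,\infty)\to[0,1]$ that is positive on $[0,1)$ and zero on $(1,\infty)$. The hard threshold is $k=\mathbf 1_{[0,1]}$. A bijection satisfying \eqref{eq:iso} is a \emph{threshold isomorphism}.

\begin{definition}[\textbf{Extrinsic operator and Laplacian matrix}]\label{def:operator}
For an embedding $\iota$ of a $d$-manifold $M$, a sampling measure $\mu$ and a profile $k$, put
\[
L_{\iota,\mu,k}\varphi(x)=t^{-d/2-1}\int_M k\Bigl(\frac{|\iota(x)-\iota(y)|^2}{t}\Bigr)\bigl(\varphi(x)-\varphi(y)\bigr)\,d\mu(y),\qquad\varphi\in C(M).
\]
The \emph{Laplacian matrix} of points $X_1,\ldots,X_n\in\RR^D$ has zero row sums, and its off-diagonal entries are a common positive multiple of $-k(|X_i-X_j|^2/t)$.
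\end{definition}

\begin{definition}[\textbf{Compact classes and minimum-distance estimators}]\label{def:estimator}
A \emph{compact class} $\Theta$ is a set of pairs $(N,\nu)$ that is compact for $d_H+W_1$, where $N\subset\RR^D$ is admissible and $\nu$ is a sampling measure on $N$. Given a Laplacian matrix, a tuple $(N,\nu,Y_1,\ldots,Y_n)$ with $(N,\nu)\in\Theta$ and $Y_i\in N$ is \emph{feasible} if, for $i\ne j$,
\[
|Y_i-Y_j|\le r\ \text{ when entry $(i,j)$ is nonzero},\qquad |Y_i-Y_j|\ge r\ \text{ when it is zero}.
\]
A \emph{minimum-distance estimator} is a feasible tuple minimizing $W_1\bigl(\nu,\frac1n\sum_i\delta_{Y_i}\bigr)$.
\end{definition}

The feasible set is compact and contains the true tuple, so a minimizer exists. The estimator does not use the profile.

\begin{proposition}[\textbf{Nondegeneracy is generic}]\label{prop:generic}
Let $M$ be a closed manifold of dimension at least two. For a residual set of embeddings $M\to\RR^D$ in the $C^\infty$ topology, no nonzero polynomial vanishes on a nonempty open subset of the image. Such an image is nondegenerate.
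\end{proposition}

For admissible $M$, write
\[
A(x,y)=|x-y|^2-r^2,\qquad Z=\{(x,y)\in M^2:A(x,y)=0\},\qquad Z_x=\{y:(x,y)\in Z\}.
\]
With $\Psi(x)=(1,x,|x|^2)\in\RR^{D+2}$ we have $A(x,y)=\Psi(x)^{\mathsf T}J\Psi(y)$ for an invertible symmetric matrix $J$. For complex vectors, $x\cdot y$ is the bilinear product and $|x|^2$ means $x\cdot x$.

\begin{lemma}[\textbf{Spheres below the reach}]\label{lem:geometry}
Let $M$ be admissible.
\begin{enumerate}
\item[(i)] Each $Z_x$ is nonempty, and $d_xA$ and $d_yA$ do not vanish on $Z$. Thus $Z$ is a hypersurface whose two projections to $M$ are submersions.
\item[(ii)] For $(x,y)\in Z$, the inner product pairs $T_xZ_y$ and $T_yZ_x$ nondegenerately. The map sending $y\in Z_x$ to the direction of the projection of $y-x$ on $T_xM$ is a local diffeomorphism. It maps each component of $Z_x$ onto the unit sphere of $T_xM$.
\item[(iii)] If $x\ne\tilde x$, the open set $\{y\in M:A(x,y)<0<A(\tilde x,y)\}$ is nonempty. If $|x-\tilde x|\le r$, then $Z_x\cap Z_{\tilde x}\neq\emptyset$.
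\end{enumerate}
\end{lemma}

\begin{proposition}[\textbf{Automatic smoothness}]\label{prop:smooth}
A threshold isomorphism between admissible submanifolds is a diffeomorphism, and it preserves the distance $r$.
\end{proposition}

\section{Algebraic structure of the threshold relation}\label{sec:algebra}

In this section $M\subset\RR^D$ is admissible and $F\colon M\to\RR^{D'}$ is a smooth map such that $A'(x,y)=|F(x)-F(y)|^2-r^2$ vanishes on $Z$. Put $j(x)=(x,F(x))$.

\begin{definition}[\textbf{Patches}]
For a nonempty open set $U\subset M$, let $R_U$ be the $\CC$-algebra of functions on $U$ generated by the components of $j$. We call $U$ a \emph{patch} if each nonzero element of $R_U$ has a nowhere dense zero set. Patches $U,V$ are \emph{adjacent} if $U\times V$ meets $Z$.
\end{definition}

\begin{lemma}[\textbf{Existence of patches}]\label{lem:patch}
Every nonempty open subset of $M$ contains a patch. If $U$ is a patch, then $R_U$ is an integral domain, and Taylor expansion at $x$ is injective on $R_U$ for a dense set of $x\in U$.
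\end{lemma}

Thus $R_U$ is the coordinate ring of an irreducible variety $W_U\subset\CC^{D+D'}$, the Zariski closure of $j(U)$. Let $P_U$ be a smooth projective variety birational to $W_U$. For patches $U,V$ we regard $A$ and $A'$ as rational functions on $P_U\times P_V$.

A prime divisor in a product $P_1\times P_2$ is \emph{horizontal} if it dominates both factors. Otherwise it has the form $B\times P_2$ or $P_1\times B$, and is \emph{vertical}. All poles of $A$ and $A'$ are vertical.

\begin{proposition}[\textbf{The common zero set extends to the Zariski closures}]\label{prop:common}
If $U$ and $V$ are adjacent patches, then $A$ and $A'$ vanish on a common horizontal prime divisor of $P_U\times P_V$.
\end{proposition}

\begin{proposition}[\textbf{Irreducibility of the distance divisor}]\label{prop:irreducible}
Let $P_1,P_2$ be smooth irreducible complex projective varieties. Let $q\colon P_1\dashrightarrow\CC^D$ and $p\colon P_2\dashrightarrow\CC^D$ be rational maps whose images have dimensions $w_1$ and $w_2$. Suppose that $A=|q-p|^2-r^2$ is not identically zero, and that
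\begin{enumerate}
\item[(a)] $w_1+w_2>D+1$, or
\item[(b)] $D=3$, and both images are dense in an algebraic surface $W$ that is the Zariski closure of an admissible analytic surface.
\end{enumerate}
Then $\dv A$ has at most one horizontal component, and its multiplicity is one.
\end{proposition}

\section{Population-level identifiability}\label{sec:population}

The first result is the counterpart, for compactly supported and unknown profiles, of the extrinsic identifiability theorem of \citet{Pal}.

\begin{theorem}[\textbf{The operator identifies the embedding, the density and the profile}]\label{thm:operator}
Let $\iota_1,\iota_2\colon M\to\RR^D$ be smooth embeddings whose images satisfy the hypotheses of Theorem~\ref{thm:main}. Let $\mu_1,\mu_2$ be sampling measures and $k_1,k_2$ profiles. Suppose that
\[
L_{\iota_1,\mu_1,k_1}\varphi(x)=L_{\iota_2,\mu_2,k_2}\varphi(x)\qquad(\varphi\in C(M),\ x\in M).
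\]
Then $\iota_2=R\circ\iota_1$ for a rigid motion $R$, $\mu_1=\mu_2$, and $k_1=k_2$ almost everywhere.
\end{theorem}

So far both submanifolds lie in the same $\RR^D$. Without this constraint the graph says nothing about the metric up to scale, since every metric has a multiple exceeding a given one.

\begin{theorem}[\textbf{Extra dimensions hide the metric}]\label{thm:flexible}
Let $M\subset\RR^D$ be admissible with induced metric $g$. Let $g'$ be a smooth metric with $g'-g$ positive definite. Then for some $D'$ there is a smooth embedding $F\colon M\to\RR^{D'}$ that induces $g'$ and satisfies \eqref{eq:iso}. For some fixed $D'$ there are also embeddings satisfying \eqref{eq:iso} that do not preserve all distances and are arbitrarily $C^\infty$-close to the inclusion.
\end{theorem}

For the same sampling measure, these embeddings have the same hard-threshold operator as the inclusion. The construction uses cutoff functions. The next result shows that in general it has no analytic substitute.

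\begin{theorem}[\textbf{Analytic rigidity in every target dimension}]\label{thm:analytic}
Let $M\subset\RR^D$ be admissible, real analytic, and contained in no algebraic hypersurface. For every $D'$, a real-analytic map $F\colon M\to\RR^{D'}$ that preserves the distance $r$ preserves all distances.
\end{theorem}

\begin{remark}
Flat pieces must be excluded in Theorem~\ref{thm:main}(a). Take a hypersurface with a shallow bump in the middle of a large flat region, and reflect the bump. This is a threshold isomorphism but not a rigid motion.

The algebraic hypothesis of Theorem~\ref{thm:analytic} cannot be dropped either. On the unit sphere, the distance between the images of $x$ and $y$ under $x\mapsto c\,(x,\frac12x\otimes x)$ is a strictly increasing nonlinear function of $|x-y|$. A suitable $c$ makes it preserve $r$.
\end{remark}

\section{Empirical convergence and consistent recovery}\label{sec:empirical}

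A feasible tuple pairs each sample point $X_i$ with a point $Y_i$. A limit of such pairings is at first only a relation between two submanifolds. The following lemma shows that it is a threshold isomorphism, which reduces Theorem~\ref{thm:recovery} to Theorem~\ref{thm:main}.

\begin{lemma}[\textbf{Limits of feasible pairings}]\label{lem:limit}
Let $M,N\subset\RR^D$ be admissible, with sampling measures $\mu,\nu$. Let $S\subset M\times N$ be a compact set containing the support of a coupling of $\mu$ and $\nu$. Suppose that
\[
A(x,y)\,A(x',y')\ge0\qquad\text{for all }(x,x'),(y,y')\in S.
\]
Then $S$ is the graph of a threshold isomorphism $F$, and $F_\#\mu=\nu$.
\end{lemma}

\appendix

\section{Proofs of preliminary results}\label{app:prelim}

In all appendices we rescale so that $r=1$.

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Fix a ball $B$ from a countable basis of $M$, and a degree $m$. No nonzero polynomial of degree at most $m$ vanishes on $\iota(B)$ if and only if some square matrix of values of the monomials of degree at most $m$ at points of $\iota(B)$ is invertible. This condition is open in $\iota$. It is dense, because finitely many image points can be moved independently and the determinant is a nonzero polynomial in them. Intersect over $B$ and $m$. The last assertion holds because $(D+1)/2<D$.
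\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Let $s<1$ be the reciprocal of the reach. We use the following inequalities for $x,y\in M$, from \citet[Theorem 4.18]{Federer} and \citet{BLW} respectively:
\begin{equation}\label{eq:reach}
\operatorname{dist}(y-x,T_xM)\le\tfrac s2|x-y|^2,\qquad
\sin\tfrac12\angle(T_xM,T_yM)\le\tfrac s2|x-y|.
\end{equation}
Here $\angle$ is the largest principal angle. In particular, a chord of length at most one makes an angle less than $\pi/6$ with the tangent space at either end.

(i) The last observation shows that $d_xA$ and $d_yA$ are nonzero on $Z$. If $y$ is farthest from $x$, then $x-y$ is normal at $y$, so $|x-y|\ge2/s>1$. Since $M$ is connected, $Z_x\ne\emptyset$.

(ii) Put $e=y-x$, so that $T_xZ_y=T_xM\cap e^\perp$ and $T_yZ_x=T_yM\cap e^\perp$. Let $u\in T_xZ_y$ be a unit vector. Split $u=u_T+u_N$ and $e=e_T+e_N$ into parts tangent and normal at $y$. By \eqref{eq:reach}, $|u_N|^2\le s^2(1-s^2/4)$ and $|e_T|^2\ge1-s^2/4$. Since $u_T\cdot e_T=-u_N\cdot e_N$, the projection of $u$ on $T_yZ_x$ has squared length
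\[
1-|u_N|^2-\frac{(u_N\cdot e_N)^2}{|e_T|^2}\ge1-\frac{|u_N|^2}{|e_T|^2}\ge1-s^2>0 .
\]
So the pairing is nondegenerate. The differential of the direction map kills exactly the vectors of $T_yZ_x$ orthogonal to $T_xZ_y$, and is therefore invertible. Each component of $Z_x$ is compact and the sphere is connected, so the map is onto on each component.

(iii) If $|x-\tilde x|>1$, the set contains $x$. Otherwise let $w=\tilde x-x\ne0$. On $Z_x$ we have $A(\tilde x,y)=|w|^2-2w\cdot(y-x)$. By (ii), each component of $Z_x$ has a point where the tangential parts of $y-x$ and $w$ point in the same direction, and a point where they are opposite. At the first, $w\cdot(y-x)>|w|/2$, so $A(\tilde x,y)<0$. At the second, $A(\tilde x,y)>0$. Hence $Z_x$ meets $Z_{\tilde x}$. By (i), a small displacement of the second point gives $A(x,y)<0<A(\tilde x,y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
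Let $F\colon M\to N$ be a threshold isomorphism.

\emph{Step 1: continuity.} Suppose that $x_n\to x$ and $F(x_n)\to F(\tilde x)$ with $\tilde x\neq x$. Choose $y$ with $|x-y|<1<|\tilde x-y|$. Then $|F(x_n)-F(y)|\le1$ for large $n$, while $|F(\tilde x)-F(y)|>1$, a contradiction. By compactness, $F$ is a homeomorphism, and so $\dim N=\dim M=d$. The set $Z$ is the boundary of $\{A\le0\}$, and likewise for $N$. Hence $F$ and $F^{-1}$ preserve unit distance.

\emph{Step 2: an implicit equation.} Let $\cR\varphi(y)$ be the integral of $\varphi$ over $Z_y$ with respect to its induced volume. The operator $\cR$ preserves continuity. The mixed Hessian of $A$ is $-2$ times the inner product, so Lemma~\ref{lem:geometry}(ii) says that $Z$ has nonvanishing rotational curvature. Under this condition $\cR$ maps $H^\sigma(M)$ into $H^{\sigma+(d-1)/2}(M)$ for every $\sigma$ (\citealp{Hormander}; \citealp[Chapter XI]{Stein}).

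Fix $y_0\in M$. By Lemma~\ref{lem:geometry}(ii) for $N$, there are $x_1,\ldots,x_d\in Z_{y_0}$ such that the projections of $F(x_i)-F(y_0)$ form a basis of $T_{F(y_0)}N$. Choose smooth $\chi_i\ge0$ supported near $x_i$ with $\cR\chi_i(y_0)=1$, and put $c_i=\cR(\chi_i\,\Psi\circ F)$. Averaging the unit distance relation over $Z_y$ shows that $z=F(y)$ solves
\[
c_i(y)^{\mathsf T}J\,\Psi(z)=0\quad(i=1,\ldots,d),\qquad z\in N .
\]
At $(y_0,F(y_0))$ the gradients of these equations along $N$ are close to the projections of $2(F(y_0)-F(x_i))$, and so are independent. The implicit function theorem and the continuity of $F$ give a smooth map $\Lambda$ with $F=\Lambda(c_1,\ldots,c_d)$ near $y_0$.

\emph{Step 3: iteration.} For $\sigma\ge0$, a smooth function of finitely many elements of $H^\sigma\cap C^0$ belongs to $H^\sigma$ \citep[Chapter 13]{Taylor}. Thus $F\in H^\sigma$ implies $c_i\in H^{\sigma+(d-1)/2}\cap C^0$, and then $F\in H^{\sigma+(d-1)/2}$. Starting from $\sigma=0$ we find that $F$ is smooth. The same holds for $F^{-1}$.
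\end{proof}

\section{Proofs of the algebraic results}\label{app:algebra}

\subsection{The common divisor}

\begin{proof}[Proof of Lemma~\ref{lem:patch}]
Among the nonempty open subsets $U$ of the given set, choose one for which the ideal of polynomials vanishing on $j(U)$ is maximal. This is possible because the polynomial ring is Noetherian, and such a $U$ is a patch. A union of two nowhere dense sets is nowhere dense, so $R_U$ is a domain.

Let $E\subset R_U$ be a finite-dimensional subspace. Let $K_m(x)\subset E$ consist of the functions whose $m$-jet vanishes at $x$, and put $K(x)=\bigcap_mK_m(x)$. The function $\dim K$ is upper semicontinuous, so it is locally constant on a dense open set. Take $x_0$ in that set and $m$ with $K(x_0)=K_m(x_0)$. Near $x_0$,
\[
\dim K_m(x)\le\dim K_m(x_0)=\dim K(x),
\]
so $K=K_m$ is a smooth subbundle of the trivial bundle with fiber $E$. Let $x\mapsto\varphi_x$ be a smooth section. Differentiating the identities $(\partial^\alpha\varphi_x)(x)=0$ shows that the derivatives of the section also lie in $K(x)$. Hence $K$ is constant near $x_0$. Its elements vanish near $x_0$, so $K(x_0)=0$. Exhaust $R_U$ by countably many spaces $E$ and apply Baire's theorem.
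\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:common}]
Put $n_1=\dim W_U$ and $n_2=\dim W_V$, and suppose that there is no common horizontal divisor. Then there are nonzero $h_1\in R_U$ and $h_2\in R_V$ such that, with $X_1=\{h_1\ne0\}\subset W_U$ and $X_2=\{h_2\ne0\}\subset W_V$, the set
\[
\Sigma=\{A=A'=0\}\cap(X_1\times X_2)
\]
has dimension at most $n_1+n_2-2$. After shrinking $X_2$, all fibers of $\Sigma\to X_2$ have dimension at most $n_1-2$.

\emph{Step 1: choice of a point.} Both projections of $Z$ are open. So we can choose $(x,y_0)\in Z\cap(U\times V)$ such that $h_2(y_0)\ne0$ and Taylor expansion at $x$ is injective on $R_U$. Let $s=(s_1,s')$ be coordinates on $M$ centered at $x$, with $\partial_{s_1}A(x,y_0)\neq0$. For $b\in W_V$, the functions $A(\cdot,b)$ and $A'(\cdot,b)$ belong to $R_U$. Denote their Taylor series by $a_b,a_b'\in\CC[[s]]$. The coefficients are polynomials in $b$.

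Consider the open subset of $Z_x\cap V$ on which $h_2$ and $\partial_{s_1}A(x,\cdot)$ are nonzero. By the first paragraph of the preceding proof, it has a nonempty open subset $S$ such that $j(S)$ has irreducible Zariski closure $Y$. Put
\[
Y^\circ=\{b\in Y\cap X_2:\partial_{s_1}a_b(0)\ne0\}\supset j(S).
\]

\emph{Step 2: formal divisibility.} We have $a_b(0)=0$ on $j(S)$, and hence on $Y$. For $b\in Y^\circ$, the equation $a_b=0$ has a unique formal solution $s_1=\sigma_b(s')$ with $\sigma_b(0)=0$. Its coefficients are regular functions on $Y^\circ$, and so are those of $a_b'(\sigma_b(s'),s')$. If $b=j(y)$ with $y\in S$, the latter series is zero, because $A'(\cdot,y)$ vanishes on the smooth hypersurface $Z_y$. By Zariski density it is zero on all of $Y^\circ$. Thus
\begin{equation}\label{eq:divides}
a_b\text{ divides }a_b'\text{ in }\CC[[s]]\qquad(b\in Y^\circ).
\end{equation}

\emph{Step 3: elimination along a curve.} By Lemma~\ref{lem:geometry}(ii), and since $d\ge2$, the projective class of the linear part of $a_b$ is not constant on $j(S)$. Any two points of an irreducible variety lie on an irreducible curve. So there is an algebraic curve $\Gamma\subset Y^\circ$ on which this class takes infinitely many values.

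The set $\Sigma\cap(X_1\times\Gamma)$ has dimension at most $n_1-1$. Hence some nonzero $h\in R_U$ vanishes on its projection to $W_U$. For each $b\in\Gamma$, the Nullstellensatz puts a power of $h_1h$ in the ideal of $R_U$ generated by $A(\cdot,b)$ and $A'(\cdot,b)$. The series $a_b$ is prime in $\CC[[s]]$, since its linear part is nonzero. By \eqref{eq:divides}, it divides the Taylor series of $h_1h$, which is nonzero by the choice of $x$. The lowest homogeneous part of that series is then divisible by infinitely many nonproportional linear forms. This is impossible.
\end{proof}

\subsection{Irreducibility by counting points}

Put $n_i=\dim P_i$. Choose nonempty affine open sets $X_i\subset P_i$ on which $q$ and $p$ are regular, with all fibers of dimension at most $n_i-w_i$. We also arrange that $\{A=0\}\subset X_1\times X_2$ has no vertical component.

We first treat multiplicities, in both cases of Proposition~\ref{prop:irreducible}. Suppose that $A$ vanishes to order at least two along a horizontal divisor $\cZ$. Then $(p(b)-q(a))\cdot dq_a=0$ for $(a,b)\in\cZ\cap(X_1\times X_2)$. For general $a$ the rank of $dq_a$ is $w_1$. So $p$ maps the fiber of $\cZ$ over $a$ into an affine space of dimension $D-w_1$ through $q(a)$. The image lies on the unit sphere about $q(a)$, and therefore has dimension at most $D-w_1-1$. It also has dimension at least $w_2-1$. This gives $w_1+w_2\le D$, which is false in both cases. It remains to count components.

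\begin{proof}[Proof of Proposition~\ref{prop:irreducible}(a)]
Let $c$ be the number of components of $\{A=0\}\subset X_1\times X_2$. The varieties, the maps and these components are defined over a finitely generated subring of $\CC$. Invert a suitable nonzero element and reduce modulo a maximal ideal. We obtain the same situation over a finite field of odd characteristic. That is, the $X_i$ are geometrically irreducible of dimension $n_i$, the bounds on fiber dimensions hold, and $\{A=0\}$ has $c$ geometrically irreducible components of dimension $n_1+n_2-1$, all defined over the field.

Let $\FF_Q$ run through the finite extensions of this field. We use two known estimates. A geometrically irreducible variety of dimension $n$ has $(1+o(1))Q^n$ points, and varieties of dimension at most $n$ in a fixed algebraic family have $O(Q^n)$ points \citep{LW}. The sphere $S=\{u\in\FF_Q^D:u\cdot u=1\}$, with $D\ge2$, has $(1+o(1))Q^{D-1}$ points, and
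\[
\Bigl|\sum_{u\in S}\chi(u)\Bigr|\le2Q^{(D-1)/2}
\]
for each nontrivial additive character $\chi$ of $\FF_Q^D$ \citep{MMST,IR}.

Let $\alpha_1(u)$ count the points of $X_1(\FF_Q)$ with $q=u$, and define $\alpha_2$ from $p$ in the same way. Then $\sum\alpha_i=(1+o(1))Q^{n_i}$ and $\max\alpha_i=O(Q^{n_i-w_i})$, so $\|\alpha_i\|_2^2=O(Q^{2n_i-w_i})$. By Plancherel's identity, the number of points of $\{A=0\}$ is
\begin{align*}
\sum_{u-v\in S}\alpha_1(u)\alpha_2(v)
&=\frac{|S|}{Q^D}\sum\alpha_1\sum\alpha_2+O\bigl(Q^{(D-1)/2}\|\alpha_1\|_2\|\alpha_2\|_2\bigr)\\
&=Q^{n_1+n_2-1}\Bigl(1+o(1)+O\bigl(Q^{(D+1-w_1-w_2)/2}\bigr)\Bigr).
\end{align*}
It is also $(c+o(1))Q^{n_1+n_2-1}$. Since $w_1+w_2>D+1$, we get $c=1$.
\end{proof}

\subsection{The borderline case of surfaces}

We use three standard facts \citep{Hartshorne}. The preimage of a hyperplane under a morphism from an irreducible projective surface with two-dimensional image is connected. On a smooth projective surface, $C^2H^2\le(C\cdot H)^2$ whenever $H^2>0$ (the Hodge index theorem). Every irreducible surface in a smooth quadric threefold is its complete intersection with a hypersurface (Klein's theorem).

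\begin{proof}[Proof of Proposition~\ref{prop:irreducible}(b)]
Let $M$ be the analytic surface, with unit normal $\mathbf n$ and principal curvatures $\kappa_1,\kappa_2$, the eigenvalues of $-d\mathbf n$. The reach condition gives $|\kappa_i|<1$. Suppose that there are at least two horizontal components.

\emph{Step 1: reduction to a Galois cover.} Replace $\CC(P_i)$ by the algebraic closure of $\CC(W)$ in it. This does not change the number of horizontal components, since on dense open sets the corresponding maps are smooth with irreducible fibers. A finite extension cannot decrease that number. We may therefore assume that $P_1=P_2=P$, where $\CC(P)$ is a Galois extension of $\CC(W)$ containing the components of $\mathbf n$. Let $G$ be its group and $m=|G|$. Choose the smooth model $P$ so that $G$ acts on it and $[\Psi]$ is a morphism from $P$ to the smooth quadric
\[
\mathcal Q=\{[z_0:z:z_4]\in\mathbb P^4:z_0z_4=z\cdot z\}.
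\]
Let $\delta$ be the degree of the image and $H$ the pullback of the hyperplane class, so that $H^2=m\delta$. For general $a\in P$, the divisor $H_a=\{b:\Psi(a)^{\mathsf T}J\Psi(b)=0\}$ is reducible and connected. Hence it is singular.

\emph{Step 2: location of the singular points.} Consider the pairs $(a,b)$ with $b$ singular on $H_a$. A component of this set that dominates the first factor has local holomorphic sections $b(a)$ through its general points. Differentiate $\Psi(a)^{\mathsf T}J\Psi(b(a))=0$, using a local nonvanishing lift of $[\Psi(b)]$. As $b$ is singular, we obtain $d\Psi(a)^{\mathsf T}J\Psi(b)=0$. By continuity this holds, for general $a$, at every singular point $b$ of $H_a$.

Write $q=q(a)$ and $\Psi(b)=(z_0,z,z_4)$. The two equations give
\[
z=z_0q+\lambda\mathbf n,\qquad z_4=z_0(|q|^2+1)+2\lambda\,q\cdot\mathbf n
\]
for some $\lambda$. The equation of $\mathcal Q$ then reads $\lambda^2=z_0^2$. So $z_0\neq0$, and $b$ lies over one of the points $q\pm\mathbf n$.

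Both maps $q\pm\mathbf n$ have generic rank two, because $|\kappa_i|<1$, and both preserve normal lines. At least one of them maps into $W$. They cannot both do so. Otherwise iteration would put $q+\ell\mathbf n$ in $W$ for all $\ell\in\mathbb Z$ and very general $q$, and $W$ would contain its own normal line. Choose the sign of $\mathbf n$ so that $q+\mathbf n\in W$.

Thus $W$ contains $M$ and the parallel surface $M+\mathbf n$. These are disjoint closed surfaces, by the reach condition. In particular $M$ is not a round sphere, so $\kappa_1\ne\kappa_2$ at its general point. At $q+\mathbf n$, the Hessian of $\frac12A(q,\cdot)$ on the parallel surface has eigenvalues $1/(1-\kappa_i)$. So for general $a$ this Hessian is nondegenerate and its null directions are not isotropic. Since $q+\mathbf n$ is a general point of $W$, the cover is unramified over it. We conclude that $H_a$ has exactly $m$ singular points. They are nodes and form one $G$-orbit.

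\emph{Step 3: the degree is at most four.} The curve $H_a$ is $G$-invariant, connected and reducible, and $G$ is transitive on its nodes. So every node joins two different components, and the components form one or two orbits.

Suppose that they form one orbit, of size $c\ge2$. A component $C$ satisfies $C\cdot H=m\delta/c$ and $C\cdot(H-C)=2m/c$. The Hodge index theorem gives $c(\delta-2)\le\delta$, so $\delta\le4$.

Suppose that they form two orbits, with sums $C_1$ and $C_2$. Then $C_1\cdot C_2=m$. Each $C_i$ maps with degree $m$ onto a curve of some degree $\delta_i$ through $q+\mathbf n$, and $\delta_1+\delta_2=\delta$. The lines of $\mathcal Q$ through this point are isotropic lines of $\CC^3$, so Step 2 gives $\delta_i\ge2$. Now $C_i^2=m(\delta_i-1)>0$, and the Hodge index theorem gives $(\delta_1-1)(\delta_2-1)\le1$. Hence $\delta=4$.

\emph{Step 4: exclusion of low degree.} By Klein's theorem, a nonzero real polynomial
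\[
f(x)=\lambda|x|^4+(l\cdot x)|x|^2+x\cdot Bx+v\cdot x+c_0,\qquad B=B^{\mathsf T},
\]
vanishes on $W$. A general line close to a normal line of $M$ meets each of $M$ and $M+\mathbf n$ at least twice. So $f$ has degree four. After a translation and a division we may take $\lambda=1$ and $l=0$.

Let $z=x+\mathbf n(x)/2$ with $x\in M$. The sphere of radius $1/2$ about $z$ touches $M$ and $M+\mathbf n$ at antipodal points. So the function $u\mapsto f(z+u)$ on $\{|u|=1/2\}$ vanishes with its differential at $u=\pm\mathbf n/2$. The same is then true of its odd part, which is the linear function
\[
u\longmapsto u\cdot\bigl((4|z|^2+1)z+2Bz+v\bigr).
\]
Hence $\bigl((4|z|^2+1)I+2B\bigr)z=-v$ on the smooth surface $M+\mathbf n/2$. For all but finitely many values of $|z|^2$, this equation determines $z$ as a smooth function of $|z|^2$. An open piece of a surface cannot lie on a curve, so $|z|$ is constant. Then $M+\mathbf n/2$ is a round sphere, and so is $M$. This contradicts Step 2.
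\end{proof}

\section{Proofs of population identifiability}\label{app:population}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:smooth}, $F$ is a diffeomorphism and $A'$ vanishes exactly on $Z$. Let $U,V$ be adjacent patches. Write $q,q'$ for the rational maps on $P_U$ given by $x$ and $F(x)$, and $p,p'$ for those on $P_V$. Proposition~\ref{prop:common} provides a horizontal prime divisor $\cZ$ on which $A$ and $A'$ vanish.

\emph{Step 1: the horizontal parts of $\dv A$ and $\dv A'$ both equal $\cZ$.} In case (b), every nonempty open subset of $M$ has the same Zariski closure as $M$. Its dimension exceeds $(D+1)/2$, unless $D=3$ and it is a surface. The same holds for $N$. So Proposition~\ref{prop:irreducible} applies to both functions.

In case (a), Proposition~\ref{prop:irreducible}(a) applies to $A$. Hence
\[
\dv A=\cZ+B_1\times P_V+P_U\times B_2,\qquad
\dv A'=\cZ'+B_1'\times P_V+P_U\times B_2',
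\]
where $\cZ'$ is the horizontal part of $\dv A'$ and $\cZ'\ge\cZ$. For $a$ in a dense Zariski open set $P_U^\circ$, we may restrict to $\{a\}\times P_V$ and obtain
\[
\dv A(a,\cdot)=\cZ_a+B_2,\qquad \dv A'(a,\cdot)=\cZ'_a+B_2',\qquad 0\le\cZ_a\le\cZ_a'.
\]
The value $q'(a)$ determines $A'(a,\cdot)$, and therefore $\cZ_a'$. This leaves finitely many possibilities for $\cZ_a$. Each of them determines
\[
A(a,\cdot)=|p|^2-2q(a)\cdot p+|q(a)|^2-1
\]
up to a constant factor, because $P_V$ is projective. The components of $\Psi$ are linearly independent on $V$, since $V$ lies in no hyperplane or sphere. So each possibility determines $q(a)$.

Thus $q$ takes finitely many values on each fiber of $q'$ in $P_U^\circ$. The image of $q'$ therefore has at least the dimension of the image of $q$, which exceeds $(D+1)/2$. The same argument applies to $p'$. So Proposition~\ref{prop:irreducible}(a) applies to $A'$ as well.

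\emph{Step 2: separation of variables.} The divisor of $A'/A$ is vertical. Hence the restrictions of $A'/A$ to two general fibers $\{a\}\times P_V$ have the same divisor and are proportional. It follows that
\begin{equation}\label{eq:factor}
A'(x,y)=u(x)\,v(y)\,A(x,y)
\end{equation}
for nonzero rational functions $u$ on $P_U$ and $v$ on $P_V$. These define nonvanishing complex functions on dense open subsets of $U$ and $V$, where \eqref{eq:factor} holds pointwise.

\emph{Step 3: a linear map on each patch.} The symmetric kernels $A$ and $A'$ on $M\times M$ have ranks $\rho,\rho'\le D+2$. Write
\[
A(x,y)=\psi(x)^{\mathsf T}G\,\psi(y),\qquad A'(x,y)=\psi'(x)^{\mathsf T}G'\psi'(y),
\]
where $G,G'$ are invertible symmetric matrices of sizes $\rho,\rho'$. The components of $\psi$ are independent linear combinations of those of $\Psi$, and similarly for $\psi'$ and $\Psi\circ F$.

In case (b), analyticity of $M$ and $N$ shows that the values of $\psi$ and $\psi'$ on any nonempty open set span $\RR^\rho$ and $\RR^{\rho'}$. Then \eqref{eq:factor} gives $\rho=\rho'$. In case (a), the values of $\psi$ on any nonempty open set span $\RR^{D+2}$, so the right side of \eqref{eq:factor} has rank $D+2$. Hence $\rho'=\rho$, and the values of $\psi'$ span on both $U$ and $V$.

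In either case, evaluate \eqref{eq:factor} at points $y_1,\ldots,y_\rho$ for which the $\psi'(y_i)$ form a basis, and then argue symmetrically. We obtain invertible complex matrices $T_U,T_V$ with
\begin{equation}\label{eq:linear}
\psi'=u\,T_U\psi,\qquad\psi'=v\,T_V\psi,\qquad T_U^{\mathsf T}G'T_V=G ,
\end{equation}
where the first two identities hold on dense open subsets of $U$ and $V$.

Up to a scalar, $T_U$ depends only on $U$. Indeed, if $\widetilde T$ is another choice, then $\psi(x)$ is an eigenvector of $T_U^{-1}\widetilde T$ for all $x\in U$. One of the finitely many eigenspaces contains the values of $\psi$ on an open set, so it is the whole space. Each patch is adjacent to some patch, by Lemmas~\ref{lem:geometry}(i) and~\ref{lem:patch}. Thus the projective class $[T_U]$ is defined for every patch.

\emph{Step 4: conclusion.} Suppose that patches $U$ and $\widetilde U$ contain points at distance at most one. The set of $y$ for which $Z_y$ meets both patches is open and nonempty, by Lemma~\ref{lem:geometry}(i) and (iii). It contains a patch $V$, and the last identity in \eqref{eq:linear} gives $[T_U]=[T_{\widetilde U}]$. The union of the patches is dense and $M$ is connected. So all patches have the same class $[T]$, and we can normalize $T$ so that $T^{\mathsf T}G'T=G$.

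By continuity, $\psi'$ is parallel to $T\psi$ everywhere. Since $A(x,x)=-1$, the map $\psi$ never vanishes. So $\psi'=u\,T\psi$ for a continuous function $u$ on $M$, and
\[
A'(x,y)=u(x)u(y)A(x,y)\qquad(x,y\in M).
\]
Setting $y=x$ gives $u^2=1$. Hence $u$ is constant and $A'=A$. Thus $F$ preserves all Euclidean distances, and so it extends to a rigid motion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:operator}]
We begin as in \citet{Pal}. Put $K_i(x,y)=k_i(|\iota_i(x)-\iota_i(y)|^2)$. For fixed $x$, the functional $\varphi\mapsto L_{\iota_i,\mu_i,k_i}\varphi(x)$ is a multiple of $\delta_x$ minus the nonatomic measure $K_i(x,\cdot)\mu_i$. Hence $K_1(x,\cdot)\mu_1=K_2(x,\cdot)\mu_2$. By Lemma~\ref{lem:geometry}(i), the support of this measure is $\{y:|\iota_i(x)-\iota_i(y)|\le1\}$ for $i=1,2$. So $\iota_2\circ\iota_1^{-1}$ is a threshold isomorphism, and it is a rigid motion by Theorem~\ref{thm:main}.

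Let $h=d\mu_2/d\mu_1$. The kernels $K_i$ are symmetric, so $h(y)=K_1(x,y)/K_2(x,y)=h(x)$ for almost all pairs at distance less than one. By connectedness $h$ is constant almost everywhere, and the constant is one. Thus $\mu_1=\mu_2$ and $K_1(x,\cdot)=K_2(x,\cdot)$ almost everywhere. By \eqref{eq:reach}, the squared distance from $\iota_1(x)$ is a submersion from the punctured unit ball in $\iota_1(M)$ onto $(0,1)$. Hence $k_1=k_2$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flexible}]
The construction is a smooth version of the maps that send the color classes of a unit distance graph to the vertices of a simplex; compare \citet{Dekster}. Choose a smooth map $h\colon M\to\RR^m$ with $|h|=1$, whose components are nonnegative and have supports of diameter less than one. Let $u$ be a smooth map from $M$ to a unit sphere with $u(x)\cdot u(y)\ge0$ for all $x,y$. For $0<\theta<\pi/2$, define the embedding
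\[
F(x)=\Bigl(x\cos\theta,\ \tfrac{\sin\theta}{\sqrt2}\,h(x)\otimes u(x)\Bigr).
\]
Then
\[
A'(x,y)=A(x,y)\cos^2\theta-\bigl(h(x)\cdot h(y)\bigr)\bigl(u(x)\cdot u(y)\bigr)\sin^2\theta .
\]
The subtracted term is nonnegative, and it vanishes when $A\ge0$. So $A$ and $A'$ have the same sign, which gives \eqref{eq:iso}. Also $A'\ne A$ wherever $A>0$. Taking $u=1$ and $\theta\to0$ proves the second assertion.

The metric induced by $F$ is $g\cos^2\theta+\frac12(|dh|^2+|du|^2)\sin^2\theta$. It equals $g'$ if $|du|^2$ equals
\[
\gamma=2(g'-g\cos^2\theta)/\sin^2\theta-|dh|^2 ,
\]
which is positive definite for small $\theta$. By \citet{Nash}, there is a smooth map $v\colon M\to\RR^\ell$ with $|dv|^2=\gamma$. Choose $\varepsilon>0$ with $2\ell\varepsilon^2\le1$, and put
\[
u=\Bigl(\sqrt{1-\ell\varepsilon^2},\ \bigl(\varepsilon\cos(v_i/\varepsilon),\ \varepsilon\sin(v_i/\varepsilon)\bigr)_{i\le\ell}\Bigr).
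\]
Then $|u|=1$, $|du|^2=\gamma$, and $u(x)\cdot u(y)\ge1-2\ell\varepsilon^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
By analyticity, $M$ itself is a patch. By hypothesis, the first projection $W_M\to\CC^D$ is dominant. Propositions~\ref{prop:common} and~\ref{prop:irreducible}(a) give a dense Zariski open set $X\subset W_M$ such that $A=0$ implies $A'=0$ on $X\times X$. We may take $X$ invariant under complex conjugation.

\emph{Step 1: $F$ is rational.} For $z\in\CC^D$ put $Y(z)=\{z':(z,z')\in X\}$. Let $E(z)$ be the span of the differences of points of $Y(z)$. If $|z-w|^2=1$, then $|z'-w'|^2=1$ for all $z'\in Y(z)$ and $w'\in Y(w)$. Polarization gives $E(z)\perp E(w)$.

The map $E$ has a constructible graph. So there is a dense Zariski open set $\Omega\subset\CC^D$ on which $Y(z)$ is nonempty and $E$ is a morphism into a Grassmannian. For real $z$, the space $E(z)$ is the complexification of a real subspace. Fix a real point $z\in\Omega$ and a real unit vector $e$. As $s\to+\infty$, the spaces $E(z+se)$ converge in the real Grassmannian, since they depend rationally on $s$. The spaces at $s$ and $s+1$ are orthogonal. So the limit is orthogonal to itself, and it is zero.

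Hence $Y(z)$ is a single point $\Phi(z)$ for $z\in\Omega$. The map $\Phi$ is rational with real coefficients, and we shrink $\Omega$ so that it is regular there. We have $F=\Phi$ on a dense subset of $M$.

\emph{Step 2: $\Phi$ preserves distances.} For $z$ and $e$ as above, the rational curve $\varphi(s)=\Phi(z+se)$ satisfies $|\varphi(s+1)-\varphi(s)|=1$. Therefore $\varphi(s)=as+b+O(1/|s|)$ as $s\to\pm\infty$, with $|a|=1$. If $s+\mathbb Z$ contains no pole, the sum
\[
\sum_{\ell\in\mathbb Z}\Bigl(1-a\cdot\bigl(\varphi(s+\ell+1)-\varphi(s+\ell)\bigr)\Bigr)
\]
telescopes to zero. Its terms are nonnegative, so every increment equals $a$. The rational function $\varphi(s)-as$ is then periodic, and hence constant. Thus $\Phi$ preserves the distance between any two real points of $\Omega$. By continuity, $F$ preserves all distances.
\end{proof}

\section{Proofs of empirical convergence and recovery}\label{app:empirical}

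\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Both measures have full support, so $S$ projects onto $M$ and onto $N$. Suppose that $(x,x')$ and $(\tilde x,x')$ belong to $S$, with $x\ne\tilde x$. By Lemma~\ref{lem:geometry}(iii), the set $O=\{y:A(x,y)<0<A(\tilde x,y)\}$ has positive $\mu$-measure. If $(y,y')\in S$ and $y\in O$, the sign condition forces $A(x',y')=0$. The coupling thus carries positive mass into a hypersurface of $N$, which is $\nu$-null. This is a contradiction.

The same argument applies with $M$ and $N$ exchanged. So $S$ is the graph of a bijection $F$ with $F_\#\mu=\nu$. It is a homeomorphism, since $S$ is compact. If $A(x,y)\le0$, then $y$ is a limit of points where $A(x,\cdot)<0$, so $A(F(x),F(y))\le0$. The converse follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Work on the event of probability one on which $\frac1n\sum_i\delta_{X_i}\to\mu$ in $W_1$. The true tuple is feasible, so
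\[
W_1\Bigl(\widehat\mu_n,\frac1n\sum_i\delta_{Y_{n,i}}\Bigr)\le W_1\Bigl(\mu,\frac1n\sum_i\delta_{X_i}\Bigr)\longrightarrow0 .
\]
Take any subsequence. By compactness, it has a further subsequence along which three limits exist. The pairs $(\widehat M_n,\widehat\mu_n)$ converge to some $(N,\nu)\in\Theta$. The sets $S_n=\{(X_i,Y_{n,i}):i\le n\}$ converge in Hausdorff distance to a compact set $S\subset M\times N$. Their empirical measures converge weakly to a measure supported in $S$, whose marginals are $\mu$ and $\nu$.

Feasibility gives $A(X_i,X_j)\,A(Y_{n,i},Y_{n,j})\ge0$ for all $i,j$, and this inequality passes to $S$. By Lemma~\ref{lem:limit} and Theorem~\ref{thm:main}, $S$ is the graph over $M$ of a rigid motion $R$, with $N=RM$ and $\nu=R_\#\mu$. The convergence $S_n\to S$ gives $\max_i|Y_{n,i}-RX_i|\to0$. So the sum of the three errors tends to zero along the further subsequence, with $R_n=R$. Since the first subsequence was arbitrary, the infimum of this sum over rigid motions tends to zero along the whole sequence.
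\end{proof}

\end{document}
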